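# Metalearning from Tasks of Unequal Sizes: The Total Sample Complexity of Choosing a Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labelled examples are needed to metalearn a representation in the distribution-free agnostic setting. Tasks are drawn from an unknown distribution, and the learner must return a representation that is $\varepsilon$-optimal on a new task. Existing bounds give every task the same sample size and use at least of order $\varepsilon^{-4}$ examples in total. We show that a fixed design with unequal sample sizes reduces the exponent to $2$. For a finite class $\mathcal H$ of representations and heads of VC dimension $v\gtrsim\log(1/\varepsilon)$, the worst-case optimal budget is $\Theta(v\log|\mathcal H|\log(1/\varepsilon)/\varepsilon^2)$, even for adaptive learners. With equal sizes it is $\Theta(v\log|\mathcal H|/\varepsilon^4)$. For halfspaces on top of a linear map $\mathbb R^d\to\mathbb R^k$, we improve the known bound $\widetilde O(dk^3/\varepsilon^6)$ to $\widetilde O(dk^3/\varepsilon^2)$, and we prove that all three exponents are optimal.

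## 1 Introduction

We consider a learner that collects labelled examples from many related classification tasks and has to choose one representation $h$ in a class $\mathcal H$. On a future task, a head $f$ from a class $\mathcal F$ will be fitted on top of $h$. The quality of $h$ is the error of its best head, averaged over a random task. The learner should come within $\varepsilon$ of the best representation, with no assumption on the tasks.

This model goes back to Baxter (2000). How much data it requires is the central question of Aliakbarpour et al. (2024). A typical application is a feature extractor shared by many users, each of whom later trains a personal classifier. When labels are paid for, the cost is the total number of examples, which we call the budget.

Two requirements seem to multiply. About $\varepsilon^{-2}$ tasks are needed to average over the task distribution, and about $v/\varepsilon^2$ examples are needed to evaluate a representation on one task, where $v$ is the VC dimension of $\mathcal F$. We show that this product can be avoided, and we determine the optimal budget. Our **main contributions** are the following.

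- We give a non-adaptive procedure, `MultilevelSelection`. For finite $\mathcal H$ and $v\ge\log(1/\varepsilon)$, it uses $O(\log|\mathcal H|/\varepsilon^2)$ tasks and only $O(v\log(1/\varepsilon))$ examples per task on average (Theorem 3.3).
- For $v\ge C\log(1/\varepsilon)$, we prove a lower bound for adaptive learners that matches this budget up to a numerical constant. We also prove that equal sample sizes lose a factor of order $\varepsilon^{-2}/\log(1/\varepsilon)$ (Theorem 4.1).
- For halfspaces over linear representations, we show that the optimal budget is $dk^3/\varepsilon^2$ up to logarithmic factors, when $k\ge8$, $d\ge2k$ and $\varepsilon\le ck^{-4}$ (Corollary 3.4 and Theorem 4.2).

**Connection to the metalearning literature.** The bounds of Baxter (2000) and Maurer et al. (2016) require both the number of tasks and their common sample size to be at least of order $\varepsilon^{-2}$. For halfspaces over linear representations, Aliakbarpour et al. (2024) use $\widetilde O(dk^2/\varepsilon^4)$ tasks of size $\widetilde O(k/\varepsilon^2)$. They also give an improper learner, which need not return a representation, with budget $\widetilde O(dk/\varepsilon^2)$. Our results explain the gap $k^2/\varepsilon^4$ between these two budgets: the factor $\varepsilon^{-4}$ can be removed and the factor $k^2$ cannot. Cioba et al. (2022) ask how a labelling budget should be split across tasks, and find an equal split optimal for gradient-based metalearning on homogeneous linear regression tasks. In the distribution-free setting the answer is different.

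**Connection to multilevel methods and pure exploration.** Telescoping over levels of accuracy is the multilevel Monte Carlo method (Heinrich, 2001; Giles, 2008), which Giles (2008) also combines with Richardson extrapolation. It has been applied to expected maxima under a margin condition (Giles and Goda, 2019), and to gradient estimation in metalearning with smooth, strongly convex inner problems (Hu et al., 2023). Spending the same budget at each point of a geometric grid of subsample sizes is also used in pure exploration (Jamieson et al., 2016; Graf et al., 2025). Our problem offers no margin, no smoothness and no uniform expansion of the bias. The new ingredient is Lemma 3.1, which shows that the extrapolated bias is nevertheless summable across scales, for every VC class and every distribution.

**Organization of the manuscript.** Section 2 defines the model. Section 3 presents the procedure and its guarantees, and Section 4 the lower bounds. Section 5 discusses limitations. All proofs are in the appendix.

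## 2 Problem formulation and notation

Let $\mathcal H$ be a class of maps $\mathcal X\to\mathcal Z$ and $\mathcal F$ a class of maps $\mathcal Z\to\{\pm1\}$.

**Assumption 2.1 (Heads).** The VC dimension of $\mathcal F$ is at most a known integer $v\ge1$. The classes satisfy the usual measurability conditions of empirical process theory.

A *task* is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and an *environment* is a distribution $Q$ on tasks. Define
$$\mathrm{opt}_P(h)=\inf_{f\in\mathcal F}P\big(f(h(X))\ne Y\big),\qquad R_Q(h)=\mathbb E_{P\sim Q}\,\mathrm{opt}_P(h).$$

Tasks $P_1,P_2,\dots$ are drawn independently from $Q$ and are hidden. At each step, the learner chooses an index $i$, possibly using the past, and receives a fresh example from $P_i$. After at most $N$ steps it returns $\hat h\in\mathcal H$. We call $N$ the *budget*. The learner is *$(\varepsilon,\delta)$-PAC* if, for every $Q$,
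$$\mathbb P\Big(R_Q(\hat h)\le\inf_{h\in\mathcal H}R_Q(h)+\varepsilon\Big)\ge1-\delta .$$

Let $N^*(\varepsilon)$ be the smallest budget of an $(\varepsilon,1/10)$-PAC learner. Let $N^{=}(\varepsilon)$ be the same quantity for learners that draw a fixed common number of examples from each of a fixed number of tasks.

We measure the size of $\mathcal H$ as follows. Given $x_1,\dots,x_N$, each $h$ defines a set of labellings $\{(f(h(x_i)))_{i\le N}:f\in\mathcal F\}$. Let $\Gamma(N)$ be the largest possible number of distinct such sets as $h$ ranges over $\mathcal H$. Clearly $\Gamma(N)\le|\mathcal H|$.

The *linear model* consists of the maps $x\mapsto Bx$ with $B\in\mathbb R^{k\times d}$ and the heads $z\mapsto\mathrm{sign}(\langle a,z\rangle-\tau)$, where $\mathrm{sign}(0)=1$. Here $v=k+1$.

The letters $c,C$ denote positive numerical constants whose values may change.

## 3 Algorithms

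### 3.1 Introduction to our method

A small sample already gives a rough estimate of $\mathrm{opt}_P(h)$. Enlarging the sample changes this estimate only slightly, so the average change can be estimated from few tasks. We therefore evaluate many tasks roughly and correct the result on smaller and smaller groups of tasks. The method has two steps.

1. We write $\mathrm{opt}_P(h)$, up to a small bias, as a sum of expected increments with summable rescaled second moments.
2. We estimate each increment on its own group of tasks, and we minimize the sum over $h$.

### 3.2 Warm-up: the training error

Set $m_l=v4^l$ for $l\ge0$. Given examples from one task, let
$$q_l(h)=\min_{f\in\mathcal F}\frac1{m_l}\sum_{i\le m_l}\mathbf 1\{f(h(X_i))\ne Y_i\}.$$
The VC bound (Fact E.1) gives
$$0\le\mathrm{opt}_P(h)-\mathbb E_P\,q_l(h)\le C2^{-l}.\tag{1}$$
Take $2^{-l}\asymp\varepsilon$ and average $q_l$ over tasks. Hoeffding's inequality then yields the classical bound $N^=(\varepsilon)\le Cv\log(2|\mathcal H|)/\varepsilon^4$.

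Telescoping the $q_l$ already improves the exponent of $\varepsilon$. However, a single task can have increments of order $2^{-l}$ at every level, and the resulting bound carries a factor $\log^2(1/\varepsilon)$. The optimal budget needs better increments.

### 3.3 First step: `ExtrapolatedIncrement`

Define the extrapolated training error and its bias by
$$T_l(h)=2q_{l+1}(h)-q_l(h),\qquad \beta_l(P,h)=\mathbb E_PT_l(h)-\mathrm{opt}_P(h).$$
The bias can still be of order $2^{-l}$. For each task, this happens at only a bounded number of levels.

**Lemma 3.1.** For every $P$ and $h$, we have $\sum_{l\ge0}2^l|\beta_l(P,h)|\le C$.

The reason is that the rescaled bias of $q_l$ is an expected supremum of noise minus a penalty. As $l$ grows, the law of the noise stabilizes and the penalty increases. The rescaled bias is therefore almost monotone, so it has bounded variation.

Fix a last level $L\ge1$ and put $\kappa=\sqrt{1+L/v}$. The numerical constant $C_1$ below is chosen in Appendix B.

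> **Algorithm 1** `ExtrapolatedIncrement`
>
> **Input:** a representation $h$, a level $0\le l\le L$, and $m_{l+1}$ examples from one task.
>
> 1. Set $\widetilde\Delta_l=T_l(h)-T_{l-1}(h)$, with $T_{-1}=0$.
> 2. Return $\Delta_l(h)$, the projection of $\widetilde\Delta_l$ onto $[-C_1\kappa2^{-l},C_1\kappa2^{-l}]$.

**Proposition 3.2.** For every $P$ and $h$,
$$\Big|\sum_{l=0}^L\mathbb E_P\Delta_l(h)-\mathrm{opt}_P(h)\Big|\le C2^{-L},\qquad\sum_{l=0}^L4^l\,\mathbb E_P\Delta_l(h)^2\le C\kappa^2 .$$

### 3.4 Main algorithm

> **Algorithm 2** `MultilevelSelection`
>
> **Input:** integers $L,n\ge1$.
>
> 1. For $l=0,\dots,L$, take $n_l=n4^{L-l}$ new tasks and draw $m_{l+1}$ examples from each.
> 2. Let $\Delta_{l,i}(h)$ be the output of Algorithm 1 on the $i$-th task of level $l$.
> 3. Return a minimizer $\hat h$ of $\widehat R(h)=\sum_{l=0}^L n_l^{-1}\sum_{i\le n_l}\Delta_{l,i}(h)$.

A minimizer exists because $\widehat R$ takes finitely many values. The procedure uses between $n4^L$ and $2n4^L$ tasks, and its budget is $N=(L+1)\,n\,v\,4^{L+1}$.

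**Theorem 3.3.** Let $\delta\in(0,1)$ and assume that $n\ge(1+L/v)\log(2\Gamma(N)/\delta)$. For every environment $Q$, with probability at least $1-\delta$,
$$R_Q(\hat h)\le\inf_{h\in\mathcal H}R_Q(h)+C2^{-L}.$$

When $2^{-L}\asymp\varepsilon$ and $v\gtrsim L$, the budget is the product of two terms.

- **Number of tasks:** of order $\log(2\Gamma(N)/\delta)/\varepsilon^2$. In the worst case, this many tasks are needed at constant $\delta$ even if each one is revealed exactly.
- **Average sample size:** at most $4v(L+1)$. Only a fraction of order $\varepsilon^2$ of the tasks receives of order $v/\varepsilon^2$ examples.

**Corollary 3.4.** Let $\varepsilon\le1/2$. If $\mathcal H$ is finite, then
$$N^*(\varepsilon)\le C\,\frac{\big(v+\log\frac1\varepsilon\big)\log(2|\mathcal H|)}{\varepsilon^2}\,\log\frac1\varepsilon .$$
In the linear model,
$$N^*(\varepsilon)\le C\,\frac{dk^2\big(k+\log\frac1\varepsilon\big)}{\varepsilon^2}\,\log\frac1\varepsilon\,\log\frac{dk}\varepsilon .$$

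## 4 Lower bounds

The lower bounds on $N^*$ allow the learner to return to earlier tasks and to choose all sample sizes from the data.

**Theorem 4.1.** For all integers $D,v\ge1$, there are classes with $|\mathcal H|=2^D$ and $\mathrm{VC}(\mathcal F)=v$ such that the following holds for every $\varepsilon\le2^{-8}$.

(i) If an $(\varepsilon,1/10)$-PAC learner uses at most $t$ tasks, then $t\ge cD/\varepsilon^2$.

(ii) If $v\ge C\log(1/\varepsilon)$, then
$$N^*(\varepsilon)\ge c\,\frac{Dv}{\varepsilon^2}\log\frac1\varepsilon\qquad\text{and}\qquad N^=(\varepsilon)\ge c\,\frac{Dv}{\varepsilon^4}.$$

In the regime of (ii), Algorithm 2 is thus optimal up to constants, both in its budget and in its number of tasks.

The logarithm comes from environments that mix signals of all strengths $2^{-l}$. A task of strength $2^{-l}$ looks like pure noise until it has received about $v4^l$ examples, so the learner pays separately for each scale.

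**Theorem 4.2.** In the linear model, if $k\ge8$, $d\ge2k$ and $\varepsilon\le ck^{-4}$, then
$$N^*(\varepsilon)\ge c\,\frac{dk^3}{\varepsilon^2\log(1/\varepsilon)}.$$

The matrix $B$ has only $dk$ entries. A second factor $k$ appears because a constant fraction of these entries can each store of order $k$ bits, which the optimization over the head can read. A third appears because deciding each bit requires a task with about $k/\varepsilon^2$ examples.

## 5 Discussion

**Comparison with equal and adaptive designs.** In the regime of Theorem 4.1(ii), unequal sample sizes improve the worst-case budget polynomially, while choosing them adaptively gains at most a further constant. The optimal sizes follow a power law: the fraction of tasks with at least $m$ examples is of order $v/m$, for $v\lesssim m\lesssim v/\varepsilon^2$.

**Remaining gaps.** For finite classes with $v<C\log(1/\varepsilon)$, Corollary 3.4 and Theorem 4.1(i) differ by a factor $O(\log^2(1/\varepsilon))$. In the linear model, our bounds match only up to logarithms and for $\varepsilon\le ck^{-4}$. That lower bound uses exponentially small margins, so margin assumptions may improve the dependence on $k$.

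**Computation.** Our results are statistical. Like empirical risk minimization for agnostic halfspaces, Algorithm 2 need not run in polynomial time.

## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman (2024). Metalearning with very few samples per task. *COLT*; arXiv:2312.13978.
- Bartlett, Maiorov, Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Baxter (2000). A model of inductive bias learning. *JAIR*.
- Beach, Hildebrand, Huchette (2022). Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.*
- Ben-Tal, Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.*
- Björner, Las Vergnas, Sturmfels, White, Ziegler (1999). *Oriented Matroids*. Cambridge University Press.
- Cai, Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
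- Chatterjee (2005). A simple invariance theorem. Preprint.
- Chernozhukov, Chetverikov, Kato (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*
- Cioba et al. (2022). How to distribute data across tasks for meta-learning? *AAAI*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Giles, Goda (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.*
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Graf, Thuot, Verzelen (2025). Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
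- Hu, Wang, Xie, Krause, Kuhn (2023). Contextual stochastic bilevel optimization. *NeurIPS*.
- Jamieson, Haas, Recht (2016). The power of adaptivity in identifying statistical alternatives. *NeurIPS*.
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Massart (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*
- Maurer, Pontil, Romera-Paredes (2016). The benefit of multitask representation learning. *JMLR*.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.

## A Notation

- $m_l=v4^l$, $n_l=n4^{L-l}$ and $\kappa^2=1+L/v$.
- $P_m$ is the empirical measure of $m$ examples from $P$, and $\nu_mg=\sqrt m\,(Pg-P_mg)$.
- $\mathrm{TV}$ is the total variation distance and $d_H$ the Hamming distance.
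- For $\sigma\in\{\pm1\}^D$, the vector $\sigma^j$ is $\sigma$ with coordinate $j$ flipped.
- For a distribution $\pi$ on tasks, $\pi^{(M)}$ is the law of $M$ examples from a single task drawn from $\pi$.

## B Analysis of Algorithm 1

Fix $P$ and $h$. The loss class $\mathcal G=\{(x,y)\mapsto\mathbf 1\{f(h(x))\ne y\}:f\in\mathcal F\}$ has VC dimension at most $v$. For a penalty $u:\mathcal G\to[0,\infty)$, let
$$\Psi_m(u)=\mathbb E\sup_{g\in\mathcal G}\big(\nu_mg-u(g)\big).$$
The next proof uses Lindeberg's method with a soft maximum (Chatterjee, 2005), after a discretization as in Chernozhukov et al. (2014).

**Lemma B.1.** For every penalty $u$ and every $l\ge0$,
$$|\Psi_{m_{l+1}}(u)-\Psi_{m_l}(u)|\le C\sqrt v\,(l+1)2^{-l/4}.$$

*Proof.* Put $m=m_l$ and $r=2^{-l/2}$, so that $\sqrt{v/m}=r^2$ and $\log(2/r)\le l+1$.

**Discretization.** By Fact E.1, we can partition $\mathcal G$ into $J$ cells of $L^2(P)$-radius at most $r$, with centres $g_j\in\mathcal G$ and $\log J\le Cv(l+1)$. Let $u_j$ be the infimum of $u$ on cell $j$. Then
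$$\Big|\sup_g\big(\nu_mg-u(g)\big)-\max_j\big(\nu_mg_j-u_j\big)\Big|\le\sup_{\|g-g'\|_{L^2(P)}\le r}|\nu_m(g-g')| .$$
By Fact E.1, the right side has expectation at most $C\sqrt v\,(l+1)r$. The same bound holds with $4m$ in place of $m$.

**Smoothing.** For $\lambda>0$, let $\Phi(x)=\lambda^{-1}\log\sum_je^{\lambda(x_j-u_j)}$. It differs from $\max_j(x_j-u_j)$ by at most $(\log J)/\lambda$. Its third derivative in direction $y$ is $\lambda^2$ times the third central moment of $(y_j)$ under the softmax weights. This is at most $8\lambda^2\|y\|_\infty^3$ in absolute value.

**Swapping.** The vector $(\nu_mg_j)_j$ equals $m^{-1/2}\sum_{i\le m}A_i$, where the $A_i$ are i.i.d., centred, and satisfy $\|A_i\|_\infty\le1$. The vector $(\nu_{4m}g_j)_j$ has the law of $m^{-1/2}\sum_{i\le m}A_i'$, where $A_i'$ is half the sum of four independent copies of $A_i$. Thus $A_i'$ has the same mean and covariance as $A_i$, and $\|A_i'\|_\infty\le2$.

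Replace the $A_i$ by the $A_i'$ one at a time. By Taylor's formula, each replacement changes $\mathbb E\Phi$ by at most $\frac86(1+8)\lambda^2m^{-3/2}$. The total change is at most $12\lambda^2/\sqrt m$.

With $\lambda=\sqrt{v/r}$, the three errors add up to at most $C\sqrt v\,(l+1)\sqrt r$. ∎

*Proof of Lemma 3.1.* Let $u(g)=Pg-\mathrm{opt}_P(h)\ge0$, and set
$$W_l=\sqrt{m_l}\,\big(\mathrm{opt}_P(h)-\mathbb E_Pq_l(h)\big)=\Psi_{m_l}(\sqrt{m_l}\,u).$$
By (1), $0\le W_l\le C\sqrt v$. Since $\Psi_m$ is non-increasing in the penalty, Lemma B.1 gives
$$W_{l+1}\le\Psi_{m_{l+1}}(\sqrt{m_l}\,u)\le W_l+C\sqrt v\,(l+1)2^{-l/4}.$$
Using $|x|=2x_+-x$ and $W_l\ge0$, we obtain
$$\sum_{l\ge0}|W_{l+1}-W_l|\le W_0+2\sum_{l\ge0}(W_{l+1}-W_l)_+\le C\sqrt v .$$
Finally, $\beta_l=W_l/\sqrt{m_l}-2W_{l+1}/\sqrt{m_{l+1}}=(W_l-W_{l+1})/(2^l\sqrt v)$. ∎

*Proof of Proposition 3.2.* At level $0$ we have $|\widetilde\Delta_0|\le2$, and the projection has no effect if $C_1\ge2$.

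For $l\ge1$, we have $\widetilde\Delta_l=2q_{l+1}-3q_l+q_{l-1}\in[-3,3]$, with mean $\beta_l-\beta_{l-1}$. Changing one example changes $q_l$ by at most $1/m_l$. The bounded differences inequality, applied to each of the three terms, gives
$$\mathbb P\big(|\widetilde\Delta_l-\mathbb E_P\widetilde\Delta_l|\ge x\big)\le6e^{-cm_lx^2}.\tag{2}$$
In particular, the variance of $\widetilde\Delta_l$ is at most $C/m_l$. Since $|\Delta_l|\le|\widetilde\Delta_l|$, Lemma 3.1 yields
$$\sum_{l=0}^L4^l\,\mathbb E_P\Delta_l^2\le4+C\Big(\sum_{l\ge0}2^l|\beta_l|\Big)^2+\frac{CL}v\le C\kappa^2 .$$

By Lemma 3.1, $|\mathbb E_P\widetilde\Delta_l|\le C2^{-l}$. Moreover $m_l(\kappa2^{-l})^2=v+L$. For a large enough numerical constant $C_1$, inequality (2) therefore gives $\mathbb P(\Delta_l\ne\widetilde\Delta_l)\le4^{-L}$.

The means of the $\widetilde\Delta_l$ telescope to $\mathrm{opt}_P(h)+\beta_L$. The total bias is thus at most $|\beta_L|+3L4^{-L}\le C2^{-L}$. ∎

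## C Analysis of Algorithm 2

*Proof of Theorem 3.3.* The random functions $\xi_{l,i}(h)=\Delta_{l,i}(h)/n_l$ are independent, because they use different tasks. Averaging Proposition 3.2 over $P\sim Q$ gives, for every $h$,
$$|\mathbb E\widehat R(h)-R_Q(h)|\le C2^{-L},\qquad\sum_{l,i}\mathbb E\,\xi_{l,i}(h)^2\le\frac{C\kappa^24^{-L}}n .$$
The projection step ensures that $|\xi_{l,i}(h)|\le C_1\kappa2^{-L}/n$.

Given the data, the vector $(\xi_{l,i}(h))_{l,i}$ depends on $h$ only through its set of labellings of the $N$ sampled points. It therefore takes at most $\Gamma(N)$ values. Apply Lemma E.2 with $x=\log(2\Gamma(N)/\delta)\le n/\kappa^2$. With probability at least $1-\delta$,
$$\sup_h|\widehat R(h)-R_Q(h)|\le C2^{-L}\Big(1+\kappa\sqrt{\frac xn}+\frac{\kappa x}n\Big)\le C2^{-L}.$$
The excess risk of $\hat h$ is at most twice this supremum. ∎

*Proof of Corollary 3.4.* Take $L=\lceil\log_2(C/\varepsilon)\rceil$ and $\delta=1/10$. For finite $\mathcal H$, take $n=\lceil\kappa^2\log(20|\mathcal H|)\rceil$.

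For the linear model, fix $x_1,\dots,x_N$. Form the matrix whose columns are the vectors $(Bx_i,1)$ and the $k+1$ standard basis vectors. It has full row rank. By Fact E.3(a), the signs of its maximal minors determine the set of labellings associated with $B$.

There are at most $(N+1)^{k+1}$ such minors, and each is a polynomial of degree at most $k$ in the $dk$ entries of $B$. Fact E.3(b) gives $\log\Gamma(N)\le Cdk^2\log(2N)$. The condition of Theorem 3.3 then holds with $n=\lceil C\kappa^2dk^2\log(dk/\varepsilon)\rceil$, since $N$ is polynomial in $dk/\varepsilon$.

In both cases, substitute $n$ into $N=(L+1)nv4^{L+1}$. ∎

## D Proof of the lower bounds

### D.1 A general bound for adaptive learners

Let $D,J\ge1$ and $0<a_1\le\dots\le a_J\le1/(4J)$. Define the weights
$$p_l^\pm=\frac1{2J}\pm a_l\quad(1\le l\le J),\qquad p_0^\pm=1-\sum_{l\ge1}p_l^\pm\ge\frac14 .$$
For each *type* $(j,b)\in[D]\times\{\pm1\}$, let $\pi_{j,b,0},\dots,\pi_{j,b,J}$ be distributions on tasks. We call the last index the *level*. Given an environment $Q_0$ and $\omega\in(0,1]$, define for $\sigma\in\{\pm1\}^D$
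$$Q_\sigma=(1-\omega)Q_0+\frac\omega{2D}\sum_{j,b}\sum_{l=0}^Jp_l^{\,b\sigma_j}\,\pi_{j,b,l}.\tag{3}$$

**Lemma D.1.** Let $M_1,\dots,M_J$ be positive integers with $M_{l+1}\ge2M_l$. Assume that
$$\mathrm{TV}\big(\pi_{j,b,l}^{(M_l)},\pi_{j,b,0}^{(M_l)}\big)\le\eta\quad\text{for all }j,b\text{ and }l\ge1 .$$
Put $\rho=\max_lJa_l^2/M_l$. If $N(\rho+\eta)\le cD$, then for every estimator $\hat\sigma$ with budget $N$ there is a $\sigma$ such that $\mathbb P_\sigma(d_H(\hat\sigma,\sigma)\ge D/4)\ge1/5$.

*Proof.* Tell the learner which tasks come from $Q_0$, and the type of every other task. The law of this information does not depend on $\sigma$.

Fix $j$, and call a task *relevant* if its type is $(j,\pm1)$. Let $N_0=20N/D$. Interrupt the learner if it requests more than $N_0$ examples from relevant tasks. We compare this interrupted experiment under $\sigma$ and $\sigma^j$.

**Step 1: an idealized experiment.** For a relevant task of level $l\ge1$, draw the first $M_l$ examples from $\pi_{j,b,0}^{(M_l)}$. Draw the later ones from their original conditional law given the first $M_l$. This changes the law of the whole sequence by at most $\eta$ in total variation.

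Couple the original and modified sequences when the task is first used. At most $N_0$ relevant tasks are used, so the law of the experiment changes by at most $N_0\eta$.

We also give the learner extra information. Just before it receives example $M_l+1$ of a relevant task whose level is still undisclosed, we tell it whether that level equals $l$.

**Step 2: only the disclosures are informative.** As long as the level of a task is undisclosed, all its remaining levels give the same law to the examples seen so far. Once the level is disclosed, the law of its examples does not involve $\sigma$. Hence the conditional law of each example given the past is the same under $\sigma$ and $\sigma^j$.

For the same reason, the conditional probability of a positive answer at disclosure $l$ is
$$r^\pm=p_l^\pm/s^\pm,\qquad s^\pm=1-\sum_{1\le l'<l}p_{l'}^\pm\ge\frac14,$$
where the sign is $b\sigma_j$. Since $|s^+-s^-|\le2Ja_l$, we have $|r^+-r^-|\le24a_l$. Also $r^\pm\ge1/(4J)$ and $1-r^\pm\ge1/4$.

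Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, this disclosure contributes at most $CJa_l^2\le C\rho M_l$. A task sampled $t$ times goes only through disclosures with $M_l<t$, and these $M_l$ sum to at most $2t$. By the chain rule, the divergence between the two idealized experiments is at most $C\rho N_0$.

By Pinsker's inequality, the two original interrupted experiments are within total variation distance $2N_0\eta+\sqrt{C\rho N_0}$. This is at most $1/10$ when $c$ is small.

**Step 3: averaging.** Draw $\sigma$ uniformly. Pairing $\sigma$ with $\sigma^j$ shows that the event "$\hat\sigma_j=\sigma_j$ and the limit $N_0$ is not exceeded for $j$" has probability at most $0.55$. The limit is exceeded for at most $D/20$ indices. Hence $\mathbb E\,d_H(\hat\sigma,\sigma)\ge0.4D$. As $d_H\le D$, it follows that $\mathbb P(d_H\ge D/4)\ge1/5$. ∎

### D.2 Proof of Theorem 4.1

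**The classes.** Let $\mathcal Z=\mathbb F_2^v$ and $\mathcal X=[D]\times\{\pm1\}\times\mathcal Z$. The heads are the parities $\chi_s(z)=(-1)^{\langle s,z\rangle}$, $s\in\mathbb F_2^v$, which have VC dimension $v$. For $\sigma\in\{\pm1\}^D$, let $h_\sigma(j,b,z)$ equal $z$ if $b=\sigma_j$, and $0$ otherwise.

**The tasks.** For $\gamma\in[0,1]$, define a distribution $\Pi_{j,b,\gamma}$ on tasks as follows. Draw $s\ne0$ uniformly. The task has $X=(j,b,z)$ with $z$ uniform, and $\mathbb E[Y\mid X]=\gamma\chi_s(z)$. On this task,
$$\mathrm{opt}_P(h_\sigma)=\frac12-\frac\gamma2\,\mathbf 1\{b=\sigma_j\}.$$
By orthogonality of the parities,
$$\chi^2\big(\Pi_{j,b,\gamma}^{(M)},\Pi_{j,b,0}^{(M)}\big)=\frac{(1+\gamma^2)^M-1}{2^v-1}.$$
Consequently,
$$M\gamma^2\le v/4\quad\Longrightarrow\quad\mathrm{TV}\big(\Pi_{j,b,\gamma}^{(M)},\Pi_{j,b,0}^{(M)}\big)\le e^{-v/5}.\tag{4}$$

We use (3) with $\omega=1$, $\pi_{j,b,l}=\Pi_{j,b,\gamma_l}$, $\gamma_0=0$ and $a_l=16\varepsilon/(J\gamma_l)$. This is admissible whenever $1\ge\gamma_1\ge\dots\ge\gamma_J\ge64\varepsilon$. It gives
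$$R_{Q_\sigma}(h_{\hat\sigma})-R_{Q_\sigma}(h_\sigma)=\frac{d_H(\hat\sigma,\sigma)}{2D}\sum_{l=1}^Ja_l\gamma_l=8\varepsilon\,\frac{d_H(\hat\sigma,\sigma)}D .$$
So a learner for which $d_H\ge D/4$ with probability at least $1/5$ is not $(\varepsilon,1/10)$-PAC. We now make three choices of the $\gamma_l$.

**Number of tasks.** Take $J=1$ and $\gamma_1=1$. As the tasks are i.i.d., we may assume that the learner uses the first $t$ of them, and we reveal these completely. The squared Hellinger distance between $Q_\sigma$ and $Q_{\sigma^j}$ is at most $C\varepsilon^2/D$. If $t\le cD/\varepsilon^2$, the $t$-fold products are within total variation distance $1/10$. Step 3 above then applies and proves (i).

**Adaptive budget.** Take $J=\lfloor\log_2(1/(64\varepsilon))\rfloor$, $\gamma_l=2^{-l}$ and $M_l=v4^{l-1}$. Then $\rho=1024\,\varepsilon^2/(Jv)$. By (4) we may take $\eta=e^{-v/5}$, which is at most $\rho$ when $v\ge C\log(1/\varepsilon)$. Lemma D.1 gives $N^*(\varepsilon)\ge cDvJ/\varepsilon^2$.

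**Equal sizes.** Suppose that a PAC learner draws $M$ examples from each of $t$ tasks. Take $J=1$ and $\gamma_1=64\varepsilon$. If $M>v/(4\gamma_1^2)$, then (i) gives $Mt\ge cDv/\varepsilon^4$.

Otherwise, by (4), the laws of one task's sample under $\sigma$ and $\sigma^j$ have squared Hellinger distance at most $2e^{-v/5}/D$. The argument used for (i) forces $t\ge cDe^{v/5}$. This is at least $cDv/\varepsilon^4$ when $v\ge C\log(1/\varepsilon)$. ∎

### D.3 Proof of Theorem 4.2

We store bits in real parameters, as in Bartlett et al. (1998). We read them with the tent-map expansion of $x^2$ (Yarotsky, 2017), written as a small linear program in the manner of Ben-Tal and Nemirovski (2001) and Beach et al. (2022).

Let $r=\lfloor k/4\rfloor$. In Steps 1 to 5 we take $d=2k$. We write $V$ for the row space of $B$, so that $\dim V\le k$.

**Step 1: inequalities as labelled points.** Consider a finite system of inequalities $\langle w,x\rangle<t$, each with $t\ne0$. Encode each of them by the point $-x/t$ with label $\mathrm{sign}(t)$. Add the origin with label $+1$.

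On a finite set, we can shift the threshold of a halfspace so that no point lies on its boundary, without changing any label. If the origin has label $+1$, rescaling then puts the classifier in the form $x\mapsto\mathrm{sign}(\langle w,x\rangle+1)$ with $w\in V$. Such a classifier labels all the encoding points correctly if and only if $w$ solves the system.

We write $A\approx A'$ for the two inequalities $|A-A'|<\zeta$. The number $\zeta>0$ is taken small enough in terms of $k$, and $O(\zeta)$ hides factors that depend only on $k$. Every system below has nonzero constant terms and is encoded by at most $5k$ points.

**Step 2: forcing the form of $V$.** Call the first $k$ coordinates of $w$ *controls*. Name $4r$ of them $u_i,u_i',y_i,s_i$, for $i\in[r]$. Among the last $k$ coordinates, name $3r$ *memory* coordinates $\alpha_m,\alpha'_m,\phi_m$, for $m\in[r]$. The rest of the last $k$ coordinates are unused.

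For $\theta\in[0,1]^{r\times r}$, let $V_\theta$ be the $k$-dimensional space in which the controls are free, the unused coordinates vanish, and
$$\alpha_m=\sum_i\theta_{im}u_i,\qquad\alpha_m'=\sum_i\theta_{im}u_i',\qquad\phi_m=\sum_i\theta_{im}^2u_i.\tag{5}$$

We introduce the following *anchor systems*. There are $k+r+r^2\le k^2$ of them.

(a) For each control: this control is $\approx1$ and the other controls are $\approx0$. If it is some $u_i$, all $\alpha_m$ and $\phi_m$ lie in $(-\zeta,1+\zeta)$. If it is some $u'_i$, all $\alpha_m'$ lie in that interval. All other memory coordinates are $\approx0$.

(b) For each $i$: $u_i\approx1$, $u_i'\approx1$, the other controls are $\approx0$, and $\alpha_m\approx\alpha_m'$ for all $m$.

(c) For each $(i,m)$: $u_i\approx1$, $|u_i'|<2$, the other controls are $\approx0$, $u_i'\approx\alpha_m$ and $\alpha_m'\approx\phi_m$.

Call $V$ *anchored* if it contains a solution of each anchor system. Every $V_\theta$ is anchored.

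Conversely, let $V$ be anchored. The control parts of the $k$ solutions of (a) form a matrix $I+O(\zeta)$, so these solutions are a basis of $V$. Inverting this matrix shows that, for all $w\in V$ with controls in $[-2,2]$ and up to errors $O(\zeta)$,
$$\alpha_m=\sum_i\theta_{im}u_i,\qquad\alpha'_m=\sum_i\theta'_{im}u'_i,\qquad\phi_m=\sum_i\theta''_{im}u_i,$$
with fixed coefficients in $[0,1]$. System (b) gives $\theta'_{im}=\theta_{im}+O(\zeta)$. System (c) gives $\theta''_{im}=\theta_{im}\theta'_{im}+O(\zeta)$. Thus (5) holds up to $O(\zeta)$ for all such $w$, with some $\theta=\theta(V)\in[0,1]^{r\times r}$.

**Step 3: reading a bit.** Let $\Lambda(x)=\min(2x,2-2x)$ on $\mathbb R$, and let $\Lambda^t$ be its $t$-th iterate. An index is a triple $j=(i,m,\ell)\in[r]^3$ with $\ell$ even. There are $D_0=r^2\lfloor r/2\rfloor$ indices.

For an index $j$ and $b\in\{\pm1\}$, define the affine function
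$$G(w)=4^\ell\Big(\phi_m-\alpha_m+\sum_{t=1}^{\ell}4^{-t}y_t\Big)+b\Big(y_\ell-\frac12\Big).$$
With the convention $y_0=\alpha_m$, the system $S_{j,b}$ consists of the following conditions:

- $u_i\approx1$, all $|y_t|,|s_t|<2$ for $t\in[r]$, and the other controls are $\approx0$;
- $y_t<2y_{t-1}+\zeta$ and $y_t<2-2y_{t-1}+\zeta$ for $1\le t\le\ell$;
- $s_t>-1-G(w)$ for $t\in[r]$.

Put $x_*=b(\Lambda^\ell(\theta_{im})-\frac12)\in[-\frac12,\frac12]$ and $G_*=x_*^2+x_*-\frac14\in[-\frac12,\frac12]$.

**Claim.** In $V_\theta$, the system has solutions with $G(w)=G_*$ and arbitrary $s_t\in(-1-G_*,2)$. In an anchored $V$ with $\theta=\theta(V)$, every solution satisfies $G(w)\le G_*+O(\zeta)$.

For the first part, let $\psi(x)=x-x^2$, which satisfies $4\psi(x)=\Lambda(x)+\psi(\Lambda(x))$. Iterating this identity gives
$$x^2-x+\sum_{t=1}^{\ell}4^{-t}\Lambda^t(x)=-4^{-\ell}\psi(\Lambda^\ell(x)).$$
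Take $u_i=1$ and $y_t=\Lambda^t(\theta_{im})$, and set the controls other than these and the $s_t$ to zero. Since $\psi(z)=\frac14-(z-\frac12)^2$, we get $G(w)=G_*$.

For the second part, define $U_\ell(y)=b4^{-\ell}y$ and $U_{t-1}(y)=4^{-t}\Lambda(y)+U_t(\Lambda(y))$. By downward induction, $U_t$ is $4^{-t}$-Lipschitz. Hence $y\mapsto4^{-t}y+U_t(y)$ is non-decreasing and $1$-Lipschitz for $t\ge1$. The constraint $y_t<\Lambda(y_{t-1})+\zeta$ then gives
$$4^{-t}y_t+U_t(y_t)\le U_{t-1}(y_{t-1})+\zeta .$$
Summing over $t$ yields
$$\sum_{t=1}^{\ell}4^{-t}y_t+b4^{-\ell}y_\ell\le U_0(\alpha_m)+\ell\zeta=U_0(\theta_{im})+O(\zeta).$$
The number $U_0(\theta_{im})$ is the value of the left side at $y_t=\Lambda^t(\theta_{im})$. Also $\phi_m-\alpha_m=\theta_{im}^2-\theta_{im}+O(\zeta)$. This proves the claim.

Let $e_t$ be the basis vector of coordinate $s_t$. It receives the label $\mathrm{sign}(s_t+1)$. The claim has two consequences.

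- **(P1)** For anchored $V$, set $\hat\sigma_j=\mathrm{sign}(\Lambda^\ell(\theta_{im})-\frac12)$. If $b=-\hat\sigma_j$, then $x_*\le0$ and $G_*\le-\frac14$. For small $\zeta$, every solution of $S_{j,b}$ in $V$ therefore labels all the $e_t$ with $+1$.
- **(P2)** For each $\sigma\in\{\pm1\}^{D_0}$, there is an anchored representation $B_\sigma$ with the following property. The solutions of $S_{j,\sigma_j}$ realize every labelling of the $e_t$, and some solution of $S_{j,-\sigma_j}$ labels them all $+1$.

To see (P2), note that $\Lambda^2$ maps each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Taking successive preimages, we find $\theta_{im}$ with $\sigma_j(\Lambda^\ell(\theta_{im})-\frac12)\ge\frac14$ for all even $\ell\in[r]$. Let $B_\sigma$ have row space $V_\theta$. For $b=\sigma_j$ we have $G_*\ge\frac1{16}$, so each $s_t$ can lie on either side of $-1$. For $b=-\sigma_j$, take $s_t=0$.

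**Step 4: the tasks.** Let $K$ be the smallest even integer with $2^K\ge r^2/\varepsilon^2$, so that $K\le C\log(1/\varepsilon)$. Take $\lambda_0,\lambda_1,c_0$ from Fact E.4, and set
$$\gamma=\frac{256K\varepsilon}{c_0},\qquad g=\frac\gamma4\Big(\int|x|\,d\lambda_1-\int|x|\,d\lambda_0\Big)\in\Big[64\varepsilon,\frac\gamma4\Big],\qquad M=\Big\lfloor\frac{rK}{4e\gamma^2}\Big\rfloor .$$
The assumption $\varepsilon\le ck^{-4}$ gives $\gamma\le1/(10k^3)$ and $cr/(K\varepsilon^2)\le M\le r/\varepsilon^2$.

For $l\in\{0,1\}$, a task from $\pi_{j,b,l}$ is built from $\mu_1,\dots,\mu_r$, where the $\mu_t/\gamma$ are i.i.d. with law $\lambda_l$. With probability $\frac12$, an example is a uniformly chosen encoding point of $S_{j,b}$, with its label. Otherwise it is a uniformly chosen $e_t$, with a label of mean $\mu_t$.

We claim that
$$\mathrm{TV}\big(\pi_{j,b,1}^{(M)},\pi_{j,b,0}^{(M)}\big)\le r2^{-K}\le1/M.\tag{6}$$
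By data processing, we may assume that all $M$ examples are of the second kind. Condition on their positions, and let $N_t$ be the number at $e_t$. The labels at different points are independent.

The labels $Y_1,\dots,Y_{N_t}$ at $e_t$ have density $\sum_{A\subseteq[N_t]}\mathbb E[\mu_t^{|A|}]\prod_{i\in A}Y_i$ with respect to the uniform law. The terms with $|A|\le K$ are the same for both levels. By Cauchy–Schwarz and Parseval, the total variation distance at $e_t$ is at most $\big(\sum_{p>K}\binom{N_t}p\gamma^{2p}\big)^{1/2}$. For $p>K$,
$$\mathbb E\binom{N_t}p\gamma^{2p}=\binom Mp\Big(\frac{\gamma^2}r\Big)^p\le\Big(\frac{eM\gamma^2}{rp}\Big)^p\le4^{-p}.$$
Jensen's inequality and a sum over $t$ give (6).

Let $Q_0$ choose an anchor system uniformly and return the uniform distribution on its encoding points. Define $Q_\sigma$ by (3), with $D=D_0$, $\omega=\frac12$, $J=1$ and $a_1=\frac14$.

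**Step 5: the excess risk.** For a task with biases $\mu$, put
$$E_{\rm on}=\frac14-\frac1{4r}\sum_t|\mu_t|,\qquad E_{\rm off}=\frac14-\frac1{4r}\sum_t\mu_t .$$
Every classifier has error at least $E_{\rm on}$. Mislabelling an encoding point adds at least $1/(10k)$, which exceeds $\gamma/2\ge E_{\rm off}-E_{\rm on}$.

By (P1), an anchored $B$ therefore has error at least $E_{\rm off}$ on tasks of type $(j,-\hat\sigma_j)$. By (P2), $B_\sigma$ has error $E_{\rm on}$ on type $(j,\sigma_j)$, error at most $E_{\rm off}$ on type $(j,-\sigma_j)$, and error zero on the anchors.

Each type has probability $1/(4D_0)$. The mean of $E_{\rm off}-E_{\rm on}$ on type $(j,\sigma_j)$ exceeds its mean on type $(j,-\sigma_j)$ by $g/2$. Hence
$$R_{Q_\sigma}(B)-R_{Q_\sigma}(B_\sigma)\ge\frac g8\cdot\frac{d_H(\hat\sigma,\sigma)}{D_0}.\tag{7}$$

If $B$ is not anchored, it loses at least $1/(10k^3)$ on the anchors and gains at most $\gamma/4$ on the other tasks. Its excess risk is then at least $3\gamma/4\ge g/8$, so (7) holds with any choice of $\hat\sigma$.

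**Step 6: conclusion.** For general $d\ge2k$, repeat the construction on $\lfloor d/(2k)\rfloor$ disjoint blocks of $2k$ coordinates. Each task picks one block uniformly. The restrictions of $B$ to different blocks can be chosen independently, and the risk is the average of the block risks.

The resulting environment has the form (3) with $D=\lfloor d/(2k)\rfloor D_0\ge cdk^2$, and (7) holds with $D$ in place of $D_0$. In particular, $d_H(\hat\sigma,\sigma)\ge D/4$ implies an excess risk of at least $g/32\ge2\varepsilon$.

By (6), Lemma D.1 applies with $M_1=M$ and $\rho+\eta\le2/M$. We conclude that
$$N^*(\varepsilon)\ge cDM\ge c\,\frac{dk^3}{\varepsilon^2\log(1/\varepsilon)}.\qquad∎$$

## E Technical results

**Fact E.1** (Haussler, 1995; Chernozhukov et al., 2014, Corollary 5.1). Let $\mathcal G$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v$, and let $r\in(0,1]$. For every $P$, the class has an $L^2(P)$-cover of radius $r$ whose cardinality has logarithm at most $Cv\log(2/r)$. Moreover, $\mathbb E\sup_g|\nu_mg|\le C\sqrt v$ and
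$$\mathbb E\sup_{\|g-g'\|_{L^2(P)}\le r}|\nu_m(g-g')|\le C\Big(r\sqrt{v\log(2/r)}+\frac{v\log(2/r)}{\sqrt m}\Big).$$

**Lemma E.2** (A standard uniform Bernstein bound). Let $\xi_1,\dots,\xi_t$ be independent random functions on $\mathcal H$, with $|\xi_i(h)|\le b$ and $\sum_i\mathbb E\xi_i(h)^2\le s^2$ for all $h$. Assume that, for each realization, the vector $(\xi_i(h))_i$ takes at most $\Gamma$ values. Let $x=\log(2\Gamma/\delta)$. With probability at least $1-\delta$,
$$S:=\sup_h\Big|\sum_i\big(\xi_i(h)-\mathbb E\xi_i(h)\big)\Big|\le C(s\sqrt x+bx).$$

*Proof.* Let $U=\mathbb E\sup_h|\sum_i\epsilon_i\xi_i(h)|$, where the $\epsilon_i$ are independent uniform signs. The maximal inequality for finitely many sub-Gaussian variables gives $U^2\le2\log(2\Gamma)\,\mathbb E\sup_h\sum_i\xi_i(h)^2$. By symmetrization and contraction, the last expectation is at most $s^2+8bU$. Hence $\mathbb ES\le2U\le C(s\sqrt x+bx)$.

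Talagrand's inequality (Massart, 2000) states that $S\le2\mathbb ES+C(s\sqrt x+bx)$ with probability at least $1-e^{-x}$. ∎

**Fact E.3.** (a) The signs of the maximal minors of a real matrix of full row rank determine the set of sign vectors of its row space (Björner et al., 1999, Chapter 3).

(b) Any $s\ge1$ real polynomials of degree at most $k$ in $p$ variables realize at most $(8eks)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995).

In both statements, signs take values in $\{-,0,+\}$.

**Fact E.4** (Lepski et al., 1999; Cai and Low, 2011). There is a constant $c_0\in(0,1]$ with the following property. For every even $K\ge2$, there are symmetric probability measures $\lambda_0,\lambda_1$ on $[-1,1]$ whose first $K$ moments agree and which satisfy $\int|x|\,d\lambda_1-\int|x|\,d\lambda_0\ge c_0/K$.
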